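# Descent using Duality Structures without Exponential Growth Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

When the Hessian of a function is bounded by a position-dependent norm, Flynn's Finsler gradient descent finds a point whose gradient is small in that norm. The guarantee requires the norm to grow at most exponentially along search lines, and the iteration count is nearly linear in the growth rate. We remove this dependence. A random search whose trial points are endpoints of martingales finds an $\epsilon$-stationary point from $O(dLF/\epsilon^2)$ function values, where $d$ is the dimension, $L$ the Hessian bound and $F$ the initial gap. The norm may vary arbitrarily fast, subject to a qualitative condition at infinity that is implied by the exponential bound and cannot be dropped. We show that some dependence on $d$ is then unavoidable, even with gradient queries. When only the scale of the norm varies, a deterministic method needs $4LF/\epsilon^2$ gradients in any dimension.

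## 1 Introduction

The training loss of a neural network rarely has a bounded Hessian, but the Hessian can often be bounded at each point by an explicit function of the weights. Flynn [8] encodes such information in a family of norms, called a Finsler structure. If these norms grow at most at an exponential rate $\eta$ along search lines, his main theorem gives a point with local gradient norm at most $\epsilon$ after a number of gradient evaluations of order

$$\frac{LF}{\epsilon^2}+\frac{\eta F}{\epsilon\log(2+\eta\epsilon/L)}.$$

The other guarantees in local norms that we know of also limit how quickly the geometry changes. The extended version [9] and the Riemannian analysis [3] assume that a quadratic bound built from the norm at the current point remains valid along the step. Goldfarb et al. [10] assume a form of self-concordance. Elshiaty and Petra [7] show that relative smoothness alone does not make the local gradient norm of mirror descent tend to zero, and they obtain a rate under a condition on the cubic tensor of the metric. For $(L_0,L_1)$-smooth functions, the bound in [13] has an analogous term $L_1F/\epsilon$.

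We prove a guarantee in which the variation of the norm plays no part. The trial point of each iteration is the end of a mean-zero random walk, generated from the Finsler structure alone. The Hessian bound controls the upward drift of the objective along this walk, however irregular the structure is. A large gradient forces the objective to fluctuate. So either a typical point of the walk is nearly stationary, or one function evaluation at its end yields an expected decrease.

The accept-or-reject scheme goes back to Matyas [12], and the rate $O(dLF/\epsilon^2)$ is known for a fixed Euclidean norm; see Bergou et al. [2]. We sample directions using John's theorem [11], as is done for linear bandits in [4]. Our fluctuation estimate is a variant of Burkholder's weak-type inequality for the square function [5]. The new element is the use of a martingale trial path to eliminate the growth rate. Complete proofs are in the Appendix.

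## 2 Finsler Martingale Descent

Let $W=\mathbb R^d$, with Euclidean norm $|\cdot|$. The first two definitions follow [8].

**Definition 2.1.** A *Finsler structure* is a family of norms $\|\cdot\|_w$, $w\in W$, such that $\|u\|_w$ is jointly continuous in $(w,u)$. For a linear functional $\ell$, put $\|\ell\|_w=\max_{\|u\|_w=1}\ell(u)$.

**Definition 2.2.** A *duality structure* selects, for each $w$ and $\ell$, a vector $\rho(\ell)_w$ attaining this maximum. We write $S_w=\{\rho(\ell)_w:\ell\ne0\}$ for the set of search directions at $w$.

Stationarity of $f:W\to\mathbb R$ is measured by $r(w)=\|Df(w)\|_w$. The growth condition of [8] is

$$\|u\|_{w+\lambda u}\le e^{\eta|\lambda|}\qquad(w\in W,\ u\in S_w,\ \lambda\in\mathbb R).\tag{1}$$

We use the following in its place.

**Assumption 2.3.** *There is a $c>0$ such that each $w\in W$ has at least one of these properties:*

*(i) $\|u\|_{w+\lambda u}^2\le2$ for all $u\in S_w$ and $|\lambda|\le c$;*

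*(ii) $\|u\|_w\ge c|u|/(1+|w|)$ for all $u$.*

Condition (1) gives (i) everywhere. Any structure that dominates a fixed norm satisfies (ii) everywhere, with no restriction on its growth or oscillation. By continuity, the assumption is automatic on bounded sets. The constant $c$ will not appear in our bounds.

**Assumption 2.4.** *The function $f$ is twice differentiable, $f\ge f^*$, and for some $L>0$,*

$$D^2f(w+\lambda u)[u,u]\le L\|u\|^2_{w+\lambda u}\qquad(w\in W,\ u\in S_w,\ \lambda\in\mathbb R).$$

The corresponding hypothesis in [8] is two-sided, but concerns only the steepest descent ray. Ours is one-sided and covers every search direction, as the smoothness condition of [9] does. Throughout, $F>0$ is any upper bound on $f(w(0))-f^*$.

For comparison, the method of [8] moves from $w$ to $w-t\Delta$, where $\Delta=\rho(Df(w))_w$ and $t$ minimizes

$$-t\,r(w)+L\int_0^t\!\!\int_0^s\|\Delta\|^2_{w-\lambda\Delta}\,d\lambda\,ds.\tag{2}$$

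Theorem 2.5 of [8] gives $\min_{k<n}r(w(k))\le\epsilon$ for $n\ge F/g(\epsilon)$, where

$$g(x)=\max_{t\ge0}\Big\{xt-L\int_0^t\!\!\int_0^se^{2\eta\lambda}\,d\lambda\,ds\Big\}.\tag{3}$$

Our method needs a distribution of directions and a step length at each point.

**Lemma 2.5.** *For each $w$ there is a finitely supported probability distribution $\mu_w$ on $S_w$, symmetric under $u\mapsto-u$, such that*

$$\mathbb E_{u\sim\mu_w}\,\ell(u)^2\ge\|\ell\|_w^2/d\quad\text{for all }\ell.\tag{4}$$

*There is also a function $h:W\to(0,\infty]$ such that $\|u\|^2_{w+\lambda u}\le2$ for $u\in S_w$ and $|\lambda|\le h(w)$. It can be chosen bounded away from zero on each bounded set and on the set where (i) holds.*

Fix any $\mu$ and $h$ with these properties. Neither depends on $f$.

**Algorithm 1: Finsler martingale descent**

Given $w(0)$ and horizons $T_k>0$, do the following for $k=0,1,\dots$, writing $T=T_k$.

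1. Set $v_0=w(k)$ and $t_0=0$. While $t_j<T$, draw $u_j\sim\mu_{v_j}$ and set
$$h_j=\min\{h(v_j),\sqrt{T/d},\sqrt{T-t_j}\},\qquad v_{j+1}=v_j+h_ju_j,\qquad t_{j+1}=t_j+h_j^2.$$
Let $J$ be the first index with $t_J=T$.
2. Draw an independent $U$ uniformly from $[0,T)$, and report $z(k)=v_j$, where $t_j\le U<t_{j+1}$.
3. Evaluate $f(v_J)$. Let $w(k+1)$ be whichever of $w(k)$ and $v_J$ has the smaller value.

Each iteration uses one new value of $f$ and no derivatives.

**Theorem 2.6.** *Let Assumptions 2.3 and 2.4 hold. Then every walk in Algorithm 1 ends almost surely, $f(w(k))$ is nonincreasing, and $\mathbb Ef(z(k))\le\mathbb Ef(w(k))+LT_k$. Moreover:*

*(a) Let $T_k=F/(nL)$, and draw $\hat z$ uniformly from $z(0),\dots,z(n-1)$. For every $\epsilon>0$,*

$$\mathbb P\big(r(\hat z)>\epsilon\big)\le\frac{16}{\epsilon}\sqrt{\frac{dLF}{n}}.$$

*(b) Let $n=\lceil1024\,dLF/\epsilon^2\rceil$ and $T_k=F/(nL)$. Run $m$ consecutive blocks of $n$ iterations, and draw one reported point uniformly from each. With probability at least $1-2^{-m}$, one of these points has $r\le\epsilon$. It can be identified with $m$ gradient evaluations.*

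*(c) Let $T_k=2^{-m}$ on the block $2^m\le k+1<2^{m+1}$, and draw $\hat z_m$ uniformly from the points reported in that block. This schedule uses neither $L$ nor $F$, and*

$$\mathbb P\big(r(\hat z_m)>\epsilon\big)\le 8\sqrt d\,(F+L)\,2^{-m/2}/\epsilon.$$

*In particular, $r(\hat z_m)\to0$ almost surely.*

As in [8], where (2) is minimized exactly, we do not charge for computations involving only the Finsler structure. The cost of fast variation moves into these computations. Under (1) we may take $h=\log2/(2\eta)$, so that $J\le d+9\eta^2T$. The walks in part (a) then have at most $nd+9\eta^2F/L$ steps in total.

The earlier guarantee can be kept alongside the new one.

**Corollary 2.7.** *Suppose (1) and Assumption 2.4 hold. In step 3, add the candidate $w(k)-t\Delta$, where $\Delta=\rho(Df(w(k)))_{w(k)}$ and $t$ attains the maximum in (3) for $x=r(w(k))$. Then Theorem 2.6 still holds. Some $w(k)$ or $z(k)$ with $k<n$ has $r\le\epsilon$ with probability at least $1-2^{-m}$ once*

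$$n\ge\min\big\{F/g(\epsilon),\ m\lceil1024\,dLF/\epsilon^2\rceil\big\}.$$

Theorem 2.6 also covers relative smoothness. If $H$ is strongly convex and $C^2$ on $\mathbb R^d$, and $D^2f\preceq L\,D^2H$, take $\|u\|_w^2=D^2H(w)[u,u]$. Property (ii) holds, so no condition on third derivatives is needed.

If only the scale of the norm varies, we can dispense with randomness, the factor $d$ and Assumption 2.3.

**Theorem 2.8.** *Let $\|u\|_w=a(w)\|u\|$ for a fixed norm and any continuous $a>0$. Let $f\ge f^*$ be $C^2$, with $|D^2f(w)[u,v]|\le L\|u\|_w\|v\|_w$ for all $w,u,v$. At $w=w(k)$, let $G$ be the dual norm of $Df(w)$ with respect to $\|\cdot\|$. Choose $u$ with $\|u\|=1$ and $Df(w)u=-G$, and put*

$$A(t)=L\int_0^ta(w+\lambda u)^2\,d\lambda.$$

*Set $w(k+1)=w+\bar tu$, where $A(\bar t)=G/2$. Report $z(k)=w+tu$, where $t\in[0,\bar t]$ minimizes $(G+A(t))/a(w+tu)$. Then*

$$\sum_{k\ge0}r(z(k))^2\le4LF.$$

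*Hence $r(z(k))\to0$, and $\min_{k<n}r(z(k))\le\epsilon$ when $n\ge4LF/\epsilon^2$.*

The closest result we know is that of Berahas et al. [1], who bound the sum of squared gradients divided by smoothness constants on balls containing the steps. In Theorem 2.8 the gradient and the curvature bound are taken at the same point.

## 3 Application to Neural Networks with Shared Weights

Let $W=W_1\times\dots\times W_K$, where $W_i$ consists of $n_i\times n_{i-1}$ matrices with the maximum-absolute-row-sum norm $\|\cdot\|_\infty$. Put $d_i=n_in_{i-1}$. Following [8], consider

$$\|u\|_w=p_1(w)\|u_1\|_\infty+\dots+p_K(w)\|u_K\|_\infty,\tag{5}$$

with a duality structure whose values each lie in a single block.

For the feedforward networks of [8], the weight $p_i$ does not depend on $w_i$. Hence $\eta=0$, and the original gradient bound is the better one. This independence is generally lost when a matrix is used more than once, as in a recurrent network. Our theorem does not need it.

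**Proposition 3.1.** *Let $f\ge0$ be twice differentiable. Let $p_1,\dots,p_K\ge1$ be any continuous functions such that $D^2f(w)[u,u]\le p_i(w)^2\|u\|_\infty^2$ for all $w$ and all $u\in W_i$. Then Theorem 2.6 applies to (5) with $L=1$ and $f^*=0$.*

*A valid $\mu_w$ is obtained by choosing block $i$ with probability $d_i/d$ and placing one entry $\pm1/p_i(w)$ in each of its rows, with independent uniform columns and signs.*

Such weights exist for every $C^2$ loss, whatever the architecture. The method is useful when they are much cheaper to evaluate than the loss, for example when they do not involve the training data.

Condition (1) can be impossible to satisfy even for a very small model. A linear recurrent unit with weight $w$, applied twice to the input $1$, has output $w^2$. With a logarithmic link and observed count $2$, its Poisson loss is $f(w)=e^{w^2}-2w^2$ up to a constant.

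Every Finsler structure on $\mathbb R$ has the form $a(w)|u|$. The Hessian bound forces $La(w)^2\ge(2+4w^2)e^{w^2}-4$, whereas (1) forces $a(w)\le a(0)e^{\eta a(0)|w|}$. Thus no structure satisfies the hypotheses of [8]. Proposition 3.1 applies with $p_1(w)^2=(2+4w^2)e^{w^2}$.

## 4 Examples and Lower Bounds

**Example 4.1 (the original method does depend on $\eta$).** Take $d=L=1$ and $b=\eta^{-1}\log(1+\eta)$. Let $\|u\|_w=a(w)|u|$, with $a(w)=\exp(\eta\operatorname{dist}(w,b\mathbb Z))$. Since $a\ge1$ and $\log a$ is $\eta$-Lipschitz, (1) holds.

Let $f(w)=-w$ for $w\le1$, and extend $f$ by $f''(w)=(1-|w-2|)^+$. Starting from $0$, we may take $F=2$. Because $\int_0^ba^2=1$, rule (2) gives $w(k)=kb$ and $r(w(k))=1$ for all $k\le\eta/\log(1+\eta)$. For $\epsilon=1/2$, Theorems 2.6 and 2.8 need a number of evaluations that is independent of $\eta$.

**Example 4.2 (Assumption 2.3 cannot be dropped).** Take the classical saddle surface $f(x,y)=e^{x-y^2}$. Define the independent linear forms $\alpha_\pm(u)=u_1-2yu_2\pm\sqrt2u_2$. Then

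$$Df=\tfrac12f\,(\alpha_++\alpha_-),\qquad D^2f[u,u]=f\,\alpha_+(u)\alpha_-(u).$$

For the norm $\|u\|_w^2=\frac12\big(f^2\alpha_+(u)^2+\alpha_-(u)^2\big)$ we have $|D^2f[u,u]|\le\|u\|_w^2$ for all $u$. The unit vector with $\alpha_+(u)=\sqrt2/f$ and $\alpha_-(u)=0$ shows that $r\ge1/\sqrt2$ everywhere, although $f>0$.

**Example 4.3 (function values require the factor $d$).** This is a standard argument. In the Euclidean norm, take $f(w)=\frac12|w|^2-\langle\theta,w\rangle$ with $\theta\sim N(0,I/d)$. After at most $d/2$ values, the conditional law of $\theta$ is Gaussian with covariance $I/d$ on an affine subspace of dimension at least $d/2$. With probability tending to one as $d\to\infty$, the output $w$ therefore has $r(w)=|w-\theta|>1/2$, while $f(0)-\min f\le1$.

Gradient queries do not remove the dimension either. Unlike in the Euclidean case, the complexity is unbounded when $L$, $F$ and $\epsilon$ are fixed.

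**Proposition 4.4.** *There is an absolute constant $C$ with the following property. For every $N\ge1$ there are a dimension $d\le e^{CN}$, Finsler and duality structures satisfying Assumption 2.3, and a finite family of functions satisfying Assumption 2.4 with $L=C$ and $f(0)-f^*\le1$. For any randomized algorithm that knows these structures and makes $N$ value-and-gradient queries, there is an $f$ in the family on which its output has $r\ge1$ with probability at least $3/4$.*

## 5 Discussion

Under Assumptions 2.3 and 2.4, the number of evaluations of the objective can be bounded without reference to the growth of the Finsler structure. The bound of [8] is free of $d$, ours is free of $\eta$, and Corollary 2.7 attains the smaller of the two. By Proposition 4.4, no general bound is free of both.

We have not determined the exact dependence on $d$ for methods that use gradients. Our results place it between $\log d$ and $d$. We also do not know whether Theorem 2.6 has a deterministic counterpart for general structures.

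## Appendix: Proofs

### A.1 Proof of Lemma 2.5

Let $B$ be the unit ball of $\|\cdot\|_w$. Choose coordinates in which the ellipsoid of least volume containing $B$ is the Euclidean unit ball. John's theorem [11] gives finitely many $u_i\in B$ with $|u_i|=1$, and weights $c_i>0$, such that $\sum_ic_iu_iu_i^{\top}=I$. Taking traces gives $\sum_ic_i=d$.

Give each of $\pm u_i$ mass $c_i/(2d)$. Then $\mathbb E\,\ell(u)^2=|\ell|^2/d\ge\|\ell\|_w^2/d$. Each $\pm u_i$ is the unique maximizer of $\langle\pm u_i,\cdot\rangle$ on $B$, so it belongs to $S_w$.

Let $h(w)$ be the largest admissible step length. It is at least $c$ where (i) holds. For any $R$, the pairs $(w,u)$ with $|w|\le R$ and $\|u\|_w=1$ form a compact set. On this set, $\|u\|_{w+\lambda u}\to1$ uniformly as $\lambda\to0$. So $h$ is bounded away from zero on bounded sets. ∎

### A.2 Proof of Theorem 2.6

Consider one walk, started at a fixed $w$ with horizon $T$, and let $z$ be its reported point. Extend the walk past $J$ by setting $h_j=0$. Let $\mathcal F_j$ be generated by $u_0,\dots,u_{j-1}$. Each $v_j$ takes finitely many values, so all functions of finitely many steps are measurable and integrable.

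**Lemma A.1.** *Almost surely, $J<\infty$.*

*Proof.* Put $Y_j=1+|v_j|^2$. If (ii) holds at $v_j$, then $|u_j|^2\le2Y_j/c^2$. By symmetry of $\mu_{v_j}$, in that case

$$\mathbb E[Y_{j+1}\mid\mathcal F_j]\le Y_j\exp(2h_j^2/c^2).$$

Consequently

$$Z_j=\prod_{i<j:\ \text{(ii) holds at }v_i}\frac{Y_{i+1}}{Y_i}\exp(-2h_i^2/c^2)$$

is a positive supermartingale, and is almost surely bounded.

Suppose $J=\infty$. Then $\sum_j h_j^2\le T$, and $h_j<\sqrt{T-t_j}$ for every $j$. So $h_j=h(v_j)$ for all large $j$, and $h(v_j)\to0$. Hence from some index $j_0$ on, (i) fails and (ii) holds at $v_j$. For these $j$,

$$Y_j\le Y_{j_0}e^{2T/c^2}Z_j/Z_{j_0}.$$

If $Z$ is bounded, the walk is therefore bounded. This contradicts $h(v_j)\to0$. ∎

**Lemma A.2.** *We have $\mathbb Ef(z)\le f(w)+LT$, and for every $\epsilon>0$,*

$$\mathbb E\big(f(w)-f(v_J)\big)^+\ge\frac\epsilon8\sqrt{\frac Td}\;\mathbb P\big(r(z)>\epsilon\big)-LT.$$

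*Proof.* Let $\xi_i=h_iDf(v_i)u_i$ and $M_j=\sum_{i<j}\xi_i$. This is a martingale with mean zero. Taylor's theorem, Assumption 2.4 and $h_i\le h(v_i)$ give $f(v_{i+1})\le f(v_i)+\xi_i+Lh_i^2$. Summing,

$$f(v_j)-f(w)\le M_j+LT.\tag{6}$$

In particular, $M_j\ge f^*-f(w)-LT$ for all $j$. Given $U$, the index of $z$ is a finite stopping time, because $t_{j+1}$ is $\mathcal F_j$-measurable. Optional stopping, Fatou's lemma and (6) prove the first claim.

For the second claim, put $s=\epsilon\sqrt{T/d}$. Let $I_i$ be the indicator of $r(v_i)>\epsilon$. Set $\theta_i=\epsilon/r(v_i)$ if $I_i=1$, and $\theta_i=0$ otherwise. Then $0\le\theta_i\le1$ and $|\theta_i\xi_i|\le\epsilon h_i\le s$. Define

$$\sigma=\inf\Big\{j:\Big|\sum_{i<j}\theta_i\xi_i\Big|\ge s\Big\},\qquad N_j=\sum_{i<j\wedge\sigma}\theta_i\xi_i,$$

so that $|N_j|\le2s$. Orthogonality of martingale increments gives

$$\mathbb EN_j^2=\mathbb E\sum_{i<j\wedge\sigma}\theta_i^2\xi_i^2\le\mathbb E\sum_{i<j\wedge\sigma}\theta_i\xi_i^2=\mathbb E[M_jN_j]\le2s\,\mathbb E|M_j|=4s\,\mathbb EM_j^-.$$

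Both $N_j$ and the negative part $M_j^-$ are uniformly bounded. By Lemma A.1 and bounded convergence,

$$V:=\mathbb EN_J^2\le4s\,\mathbb EM_J^-.\tag{7}$$

There are two lower bounds on $V$. The definition of $\sigma$ gives $V\ge s^2\,\mathbb P(\sigma<\infty)$. Also, (4) gives $\mathbb E[\theta_i^2\xi_i^2\mid\mathcal F_i]\ge\epsilon^2h_i^2I_i/d$, so

$$V\ge s^2\,\mathbb E\sum_{i<\sigma}h_i^2I_i/T.$$

Since $\sum_ih_i^2=T$, it follows that

$$\mathbb P\big(r(z)>\epsilon\big)=\mathbb E\sum_i\frac{h_i^2I_i}T\le\mathbb E\sum_{i<\sigma}\frac{h_i^2I_i}T+\mathbb P(\sigma<\infty)\le\frac{2V}{s^2}.$$

By (7), the right side is at most $8\,\mathbb EM_J^-/s$. Finally, (6) gives $(f(w)-f(v_J))^+\ge M_J^--LT$. ∎

We now prove the theorem. Its first assertions follow from the two lemmas and step 3.

Consider $n$ consecutive iterations with a common horizon $T$, and condition on everything before them. In each, $f$ decreases by at least $(f(w(k))-f(v_J))^+$. The total decrease is at most $F$. Summing Lemma A.2 shows that a point $\hat z$ drawn uniformly from those reported satisfies

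$$\mathbb P\big(r(\hat z)>\epsilon\mid\text{past}\big)\le\frac{8\sqrt d}{\epsilon}\Big(\frac F{n\sqrt T}+L\sqrt T\Big).\tag{8}$$

Taking $T=F/(nL)$ gives (a). In (b), each block fails with conditional probability at most $1/2$, so all $m$ fail with probability at most $2^{-m}$. For (c), take $n=2^m$ and $T=2^{-m}$ in (8). The resulting bounds are summable in $m$, and the Borel–Cantelli lemma, applied to each rational $\epsilon>0$, gives almost sure convergence. ∎

### A.3 Proof of Corollary 2.7

The preceding proof used step 3 only through the inequality $f(w(k+1))\le\min\{f(w(k)),f(v_J)\}$, which still holds. By (1) and Assumption 2.4, the second derivative of $\lambda\mapsto f(w(k)-\lambda\Delta)$ is at most $Le^{2\eta\lambda}$ for $\lambda\ge0$. The added candidate therefore decreases $f$ by at least $g(r(w(k)))$. Since $g$ is strictly increasing, $r(w(k))>\epsilon$ for all $k<n$ would imply $ng(\epsilon)<F$. Combine this with Theorem 2.6(b). ∎

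### A.4 Proof of Theorem 2.8

If $G=0$, the method stays at a stationary point, so assume $G>0$. Along the ray, $Df(w+tu)-Df(w)$ has fixed dual norm at most $A(t)$. Hence

$$Df(w+tu)u\le-G+A(t),\qquad r(w+tu)\le\frac{G+A(t)}{a(w+tu)}.$$

If $A$ never reached $G/2$, the first inequality would make $f$ unbounded below. So $\bar t$ exists.

Let $\varrho$ be the minimum of $(G+A(t))/a(w+tu)$ on $[0,\bar t]$. Then $r(z(k))\le\varrho$, and $A'\le L(G+A)^2/\varrho^2$ on this interval. Therefore

$$f(w(k))-f(w(k+1))\ge\int_0^{\bar t}(G-A)\,dt\ge\frac{\varrho^2}L\int_0^{\bar t}\frac{(G-A)A'}{(G+A)^2}\,dt=\frac{\varrho^2}L\Big(\frac23-\log\frac32\Big).$$

The last constant exceeds $1/4$. Summing over $k$ completes the proof. ∎

### A.5 Proof of Proposition 3.1

Since $p_i\ge1$, property (ii) holds everywhere. Each search direction lies in one block, which gives Assumption 2.4.

The proposed distribution is symmetric. Its atoms are vertices of the polyhedral unit ball, so each is the unique maximizer of some functional and lies in $S_w$. The dual norm of (5) is $\max_i p_i^{-1}\sum_j\max_l|\ell_{i,jl}|$. Independence of the signs and the Cauchy–Schwarz inequality give

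$$\mathbb E\,\ell(u)^2=\frac1d\sum_i\frac{n_i}{p_i^2}\sum_{j,l}\ell_{i,jl}^2\ge\frac1d\sum_i\frac1{p_i^2}\Big(\sum_j\max_l|\ell_{i,jl}|\Big)^2\ge\frac{\|\ell\|_w^2}d.\qquad∎$$

### A.6 Proof of Proposition 4.4

We use the strategy of [6], in which a chain of variables is hidden and each query reveals only a few more of them. Here the chain is nearly multilinear, which allows a small local norm. All implied constants are absolute.

**The chain.** Fix a smooth odd function $\phi$ with $0\le\phi'\le1$, $\phi(t)=t$ on $[-1,1]$, and $\phi(t)=2$ for $t\ge3$. Put $\omega(t)=\int_0^t\phi$. Then $\phi^2\le2\omega$ everywhere, and $\omega\le4\phi^2$ on $[-4,4]$. Fix also a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

Let $M=3(N+1)$ and $\gamma=16^{-M}/3$. Split $y\in\mathbb R^M$ into consecutive triples $y_{(b)}$. For $0<\tau\le1/3$ define

$$P(y)=\sum_{k=1}^M8^{-k}\prod_{j\le k}\phi(y_j)\prod_{b:\,3b\le k}\Big(1-\zeta\big(|y_{(b)}|^2/(3\tau^2)\big)\Big).$$

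Let $P_0$ be the same sum without the last product. Write $\|\cdot\|_{C^2}$ for the supremum of the sum of the absolute values of all partial derivatives of order at most two. Then $|P|\le1/3$ and $\|P_0\|_{C^2}=O(\sum_kk^24^{-k})=O(1)$.

The cutoff changes the product of the three $\phi$-factors of a triple by $\tau^3\psi(y_{(b)}/\tau)$, for a fixed smooth compactly supported $\psi$. This change has $C^2$ norm $O(\tau)$. By the product rule, $\|P-P_0\|_{C^2}\le e^{O(M)}\tau$. Choose $\tau=e^{-O(M)}$ so that this is at most $\gamma^2$. Then:

- **(P1)** $\|P\|_{C^2}=O(1)$.
- **(P2)** $|\partial_j^2P|\le\gamma^2$ if $|y_j|\le1$, and $\partial_jP=\partial_j^2P=0$ if $|y_j|\ge3$.
- **(P3)** If $k$ is the first index with $|y_k|\le1/2$, then $|\partial_kP|\ge3\gamma$.

For (P3), note that $|\partial_kP_0|\ge2^{1-k}8^{-k}\big(1-\sum_{l\ge1}4^{-l}\big)\ge4\gamma$.

**The functions.** Let $\Lambda\ge1$ be a sufficiently large absolute constant, and set

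$$R=\lceil\Lambda/\gamma^2\rceil,\qquad m=\lceil16MR/\tau^2\rceil,\qquad d=Mm.$$

Thus $R\le d\le e^{O(N)}$. Divide the coordinates into $M$ groups of size $m$, and choose $i_j$ independently and uniformly from group $j$. Define

$$s(x)=\frac1R\sum_{i=1}^d\omega(x_i),\qquad f(x)=\zeta(s(x))\,P(x_{i_1},\dots,x_{i_M})+\Lambda s(x).$$

Then $f(0)=0$ and $f\ge-1/3$. Regard $P$ as a function of $x$, and put $\beta=\Lambda+\zeta'(s)P$, which lies in $[\Lambda/2,2\Lambda]$. We have $Df=\zeta\,DP+\beta\,Ds$, and

$$D^2f[u,u]=\zeta\,D^2P[u,u]+2\zeta'\,Ds(u)\,DP(u)+\zeta''P\,Ds(u)^2+\beta\,D^2s[u,u].\tag{9}$$

**The structure.** Let $q$ be the continuous even function that equals $1/\gamma$ on $[0,1/2]$, equals $1$ on $[1,3]$, equals $R$ on $[4,\infty)$, and is linear on the gaps. Let

$$Q=\{u:\max_i|u_i|\le1,\ |u|^2\le R\}.$$

The unit ball at $x$ is the convex hull of $Q$ and the points $\pm q(x_i)e_i$. It varies continuously, does not depend on the hidden indices, and lies in the Euclidean ball of radius $R$. So (ii) holds everywhere.

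Choose a duality structure whose values are extreme points. Each search direction is then either a multiple of some $e_i$ or an extreme point $u$ of $Q$. In the latter case $|u|^2=R$, since $d\ge R$. The functional $\langle u,\cdot\rangle$ is at most $R$ on every unit ball, so $\|u\|_x=1$ at every $x$. Also $\|e_i\|_x=1/q(x_i)$ at every $x$.

**The Hessian bound.** For $u\in Q$ we have $0\le D^2s[u,u]\le1$ and $Ds(u)^2\le2s$. The factors $\zeta'$ and $\zeta''$ vanish for $s\ge2$. By (P1), expression (9) is therefore $O(1)$.

For $u=e_i$ we have $|Ds(e_i)|\le2/R$ and $D^2s[e_i,e_i]=\phi'(x_i)/R$. By (P1) and (P2), expression (9) is $O(\gamma^2)$ when $|x_i|\le1$, is $O(1)$ when $1\le|x_i|\le3$, and is $O(R^{-2})$ when $|x_i|\ge3$. In all cases it is $O(q(x_i)^{-2})$. This proves Assumption 2.4 with an absolute constant.

**Location of the stationary points.** We have $r(x)\ge1$ in each of the following cases.

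1. Some $|x_i|\ge4$. Then $r(x)\ge R|\partial_if|=2\beta\ge1$.
2. All $|x_i|<4$ and $s(x)\ge1$. The vector $v=(\phi(x_i))_i$ has $|v|^2\ge R/4$. So $u=\sqrt R\,v/(4|v|)$ lies in $Q$, and $Ds(u)\ge1/8$. Hence $Df(x)u\ge\Lambda/16-\|P\|_{C^2}\ge1$.
3. $s(x)<1$ and some $|x_{i_k}|\le1/2$. For the first such $k$, (P3) gives $r(x)\ge\gamma^{-1}(3\gamma-\Lambda/R)\ge1$.

Thus $r(x)<1$ requires $s(x)<1$ and $|x_{i_j}|>1/2$ for every $j$.

**Hiding the chain.** Say that $x$ *hits* triple $b$ if $s(x)\le2$ and $|x_{i_j}|\ge\tau$ for some $j\in\{3b-2,3b-1,3b\}$. Let $f^{(b)}$ be obtained from $f$ by deleting the terms with $k\ge3b$ from $P$. It depends only on the hidden indices $i_1,\dots,i_{3b}$. If $x$ does not hit triple $b$, then $f=f^{(b)}$ near $x$.

Simulate the algorithm, answering query $b$ with $f^{(b)}$, and regard its output as query $N+1$. In this simulation, query $b$ is independent of the indices in triple $b$. A point with $s\le2$ has at most $4R/\tau^2$ coordinates of size at least $\tau$. So query $b$ hits triple $b$ with probability at most $12R/(m\tau^2)$. Summed over $b\le N+1$, this is at most $1/4$.

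When no such hit occurs, the simulation coincides with the true run on $f$. Its output does not hit the last triple, and so has $r\ge1$. Averaging over the hidden indices gives one member of the family for which this happens with probability at least $3/4$. ∎
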